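# Kusuoka Representations via Coherent Extensions by One Support Point

Claude

*Autonomous unpublished manuscript*

Abstract: Noyan and Rudolf showed that a law invariant risk measure on a finite probability space has a Kusuoka representation if it extends coherently to all finite discrete distributions. We prove a sharp form of this result. On a space with $n$ elementary events it suffices to extend to the distributions with at most $n+1$ support points, and for every $n\ge2$ the number $n+1$ cannot be lowered. A corresponding criterion holds for bounded variables on any probability space. We also determine all probability spaces on which every law invariant, coherent and comonotone additive risk measure on $\mathcal L^\infty$ with the Fatou property is spectral. An infinite space has this property exactly when each atom, in decreasing order of probability, is lighter than the total mass that remains after it.

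*Keywords*: Kusuoka representation; coherent extensions; spectral risk measures; law invariance; stochastic dominance

---

**1. Introduction** On an atomless probability space, a law invariant coherent risk measure on bounded variables is an infimum of mixtures of conditional value-at-risk (CVaR) measures. If it is also comonotone additive, then it is a single mixture, that is, a *spectral* risk measure (Kusuoka, 2001; Jouini et al., 2006). Both statements can fail when the space has atoms.

They do hold on finite spaces with equal probabilities (Bertsimas and Brown, 2009; Pichler and Shapiro, 2012; Noyan and Rudolf, 2015). For other spaces there are two established approaches. The first assumes consistency with second-order stochastic dominance (Leitner, 2005; see also Dentcheva and Ruszczyński, 2020). The second assumes that the risk measure remains coherent on a larger family of distributions. The main theorem of Noyan and Rudolf (2015) gives a representation when that family is *closed*, which in particular requires it to contain the sums of its members under all couplings. Their main application is the family of all finite discrete distributions. More recently, Kania (2026) obtained a representation from compatible risk measures on the equal probability spaces of all sizes $2^m$. Both results use distributions with arbitrarily large supports, even if the space of interest has only two points.

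We show that one extra support point is enough. A mapping that is coherent on the distributions with at most $n+1$ support points has a Kusuoka representation on those with at most $n$ (Theorem 4.1). Coherence on the latter family alone is insufficient for every $n\ge2$ (Theorem 4.2). These families are not closed, so the known extension arguments do not apply. Instead, we connect distributions ordered by stochastic dominance through averaging steps that never use more than one extra point.

Noyan and Rudolf also ask whether any spaces, other than the atomless and the equal probability ones, admit representations without an extension hypothesis. In the comonotone additive case there are many, and Theorem 5.1 lists all of them. The theorem assumes the Fatou property, which is used only for purely atomic spaces with infinitely many atoms.

Section 2 fixes notation. Section 3 recalls the theorem of Noyan and Rudolf, gives a representability criterion for arbitrary families of bounded distributions, and uses it to remove a denseness assumption from their theorem. Section 4 proves the main result and its sharpness. The classification of probability spaces is given in Section 5, and Section 6 concludes.

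**2. Notation and basic concepts** Let $\mathcal S$ be the interval $[0,1]$ with the Lebesgue measure. Random variables are bounded, except in Remark 3.1, and null sets are ignored. Larger values are preferred, both for random variables and for risk measures. We write $F_V$ for the cumulative distribution function (CDF) of $V$, and $V\sim W$ if $F_V=F_W$. The family of CDFs with bounded support is denoted by $\mathfrak F^\infty$, and the family of those with at most $n$ support points by $\mathfrak F_n$. Let $\mathcal V_n$ be the set of variables on $\mathcal S$ whose CDFs belong to $\mathfrak F_n$.

- The quantile function $F_V^{-1}$ is a non-decreasing variable on $\mathcal S$ with $F_V^{-1}\sim V$.
- The *generalized Lorenz curve* of $V$ is the convex function $G_V(\alpha)=\int_0^\alpha F_V^{-1}(u)\,\mathrm du$.
- We set $\mathrm{CVaR}_\alpha(V)=G_V(\alpha)/\alpha$ for $\alpha\in(0,1]$, and $\mathrm{CVaR}_0(V)=\operatorname{ess\,inf}V$. This is a continuous function of $\alpha\in[0,1]$.
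- We write $W\succeq V$ if $G_W\ge G_V$. This relation is *second-order stochastic dominance*.

If $V$ takes exactly $m$ values, there are $m$ maximal closed intervals on which $G_V$ is affine. We call them the *edges* of $V$, and call their $m+1$ endpoints the *vertices* of $V$.

**3. Coherent mappings and Kusuoka representations** A risk measure $\rho:\mathcal L^\infty(\Omega,\mathcal A,\Pi)\to\mathbb R$ is *coherent* (Artzner et al., 1999) if $\rho(0)=0$ and the following hold.

- *Monotone*: $V\le W$ implies $\rho(V)\le\rho(W)$.
- *Superadditive*: $\rho(V+W)\ge\rho(V)+\rho(W)$.
- *Positive homogeneous*: $\rho(\lambda V)=\lambda\rho(V)$ for $\lambda>0$.
- *Translation invariant*: $\rho(V+\lambda)=\rho(V)+\lambda$ for $\lambda\in\mathbb R$.

It is *law invariant* if $\rho(V)$ depends only on $F_V$, and *comonotone additive* if it is additive on comonotone pairs. It has the *Fatou property* if $\rho(V)\ge\limsup\rho(V_k)$ whenever a uniformly bounded sequence $V_k$ converges to $V$ almost surely.

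Consider now a family $\mathcal F\subset\mathfrak F^\infty$ and a mapping $\varphi:\mathcal F\to\mathbb R$. We abbreviate $\varphi(F_V)$ to $\varphi(V)$. Following Noyan and Rudolf (2015), $\varphi$ is a *coherent mapping* if the above axioms hold for variables on $\mathcal S$ whenever all the CDFs at which $\varphi$ is evaluated belong to $\mathcal F$. Comonotone additive mappings are defined in the same way. Monotonicity and translation invariance imply that coherent risk measures, and coherent mappings on $\mathfrak F_n$, are 1-Lipschitz in the $\mathcal L^\infty$-norm.

We study the *Kusuoka representations*

$$\varphi(V)=\inf_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\alpha(V)\,\mu(\mathrm d\alpha), \tag{1}$$

$$\varphi(V)=\int_{[0,1]}\mathrm{CVaR}_\alpha(V)\,\mu(\mathrm d\alpha), \tag{2}$$

where $\mu$ is a probability measure on $[0,1]$ and $\mathcal M$ is a non-empty family of such measures. Both formulas define coherent mappings on $\mathfrak F^\infty$ that preserve $\succeq$, and (2) is comonotone additive. The risk measures of the form (1) are exactly those that Noyan and Rudolf call *functionally coherent* (their Proposition 4.1).

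A family $\mathcal F$ is *closed* if the variables on $\mathcal S$ with CDFs in $\mathcal F$ form a convex cone containing the constants. For bounded distributions, their main theorem reads as follows.

**Theorem 3.1** (Noyan and Rudolf, 2015, Theorem 5.1) *Every coherent mapping $\varphi$ on a closed family $\mathcal F\subset\mathfrak F^\infty$ has a representation (1). If $\varphi$ is comonotone additive, and the quantile functions of $\mathcal F$ are uniformly dense among those of $\mathfrak F^\infty$, then $\varphi$ has a representation (2).*

For families that are not closed we use the next criterion. It is the lower envelope theorem for coherent previsions (Walley, 1991) applied to CVaR curves, and we include the short proof.

**Proposition 3.1** *Let $\varphi$ be any real-valued mapping on a non-empty family $\mathcal F\subset\mathfrak F^\infty$, and let $f_V(\alpha)=\mathrm{CVaR}_\alpha(V)-\varphi(V)$. Below, $V_0,\dots,V_m$ range over finite lists of variables with CDFs in $\mathcal F$.*

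*(i) The mapping $\varphi$ has a representation (1) if and only if*

$$\min_{\alpha\in[0,1]}\Big(f_{V_0}(\alpha)-\sum_{i=1}^m\lambda_if_{V_i}(\alpha)\Big)\le0\quad\text{for all }\lambda_1,\dots,\lambda_m\ge0. \tag{3}$$

*(ii) The mapping $\varphi$ has a representation (2) if and only if $\min_\alpha\sum_i\lambda_if_{V_i}(\alpha)\le0$ for all real coefficients $\lambda_i$.*

Proof. Under (1), every $\mu\in\mathcal M$ satisfies $\int f_{V_i}\,\mathrm d\mu\ge0$, while $\inf_{\mu\in\mathcal M}\int f_{V_0}\,\mathrm d\mu=0$. This implies (3).

Conversely, fix $V_0$. The functions minimized in (3) form a convex subset of $C[0,1]$ that is disjoint from the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ under which all of them have non-positive integrals. Setting all coefficients to zero gives $\int f_{V_0}\,\mathrm d\mu\le0$. Letting one coefficient tend to infinity gives $\int f_V\,\mathrm d\mu\ge0$ for all $F_V\in\mathcal F$. Collecting one such measure for each $V_0$ yields (1).

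Necessity in (ii) is clear. For sufficiency, apply the same separation to the linear span of the functions $f_V$. □

**Corollary 3.1** *The denseness assumption in Theorem 3.1 can be omitted.*

Proof. Take non-decreasing variables $V_i$ with CDFs in $\mathcal F$, and real coefficients $\lambda_i$. The CDFs of $U=\sum\lambda_i^+V_i$ and $W=\sum\lambda_i^-V_i$ belong to $\mathcal F$, and comonotone additivity gives $\sum\lambda_if_{V_i}=f_U-f_W$. This function has a non-positive minimum by the first part of Theorem 3.1 and (3). Now apply Proposition 3.1(ii). □

**Remark 3.1** The restriction to bounded variables loses little. For integrable $V$, a mapping of the form (1) satisfies

$$\varphi(V)=\lim_{k\to\infty}\lim_{m\to\infty}\varphi\big(\min\{\max\{V,-k\},m\}\big).$$

Indeed, upper truncation changes each CVaR by at most $\mathbb E(V-m)^+$, and the outer limit is handled by monotone convergence and an exchange of infima. Hence a risk measure on $\mathcal L^p$ has a representation (1) or (2) exactly when it satisfies this identity and its restriction to $\mathcal L^\infty$ has such a representation.

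Some assumption of this kind is needed if infinite values are allowed, also in the $\mathcal L^p$ version of Theorem 3.1. The risk measure that equals $\mathbb E(V)$ when $V$ is bounded below, and $-\infty$ otherwise, is law invariant and coherent but violates the identity.

**4. Coherent extensions by one support point** We first prove the representation theorem, and then show that it is sharp.

**4.1 One extra point is sufficient** In the next three statements, $\varphi$ is a coherent mapping on $\mathfrak F_{n+1}$. To *average* a variable over a set means to replace it on that set by its conditional mean. Averaging by means of rearrangements is a standard device (see, e.g., Jouini et al., 2006). Here we must also control the number of values used.

**Lemma 4.1** *Let $V$ be constant on each cell of a partition of $\mathcal S$ into at most $n+1$ cells. If $W$ is obtained by averaging $V$ over a union of cells, then $\varphi(W)\ge\varphi(V)$.*

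Proof. By induction it suffices to consider two cells $A_1,A_2$, with measures $0<|A_1|\le|A_2|$. Choose $B\subset A_2$ with $|B|=|A_1|$, and obtain $\tilde V\sim V$ by exchanging the values on $A_1$ and $B$. The variable $V_1=(V+\tilde V)/2$ is constant on $A_1\cup B$, on $A_2\setminus B$, and on each remaining cell. Thus $V_1\in\mathcal V_{n+1}$, and coherence gives $\varphi(V_1)\ge\varphi(V)$.

On $A_1\cup A_2$ the variable $V_1$ again takes at most two values, has the same mean as $V$, and has at most half its oscillation. Repeating the construction gives a sequence in $\mathcal V_{n+1}$ that converges uniformly to $W$, and along which $\varphi$ does not decrease. □

**Lemma 4.2** *Let $V\in\mathcal V_n$ be non-decreasing, and let $W$ be obtained by averaging $V$ over an interval $[a,b]$. Suppose that $V$ has fewer than $n$ edges, or that $[a,b]$ contains an edge of $V$. Then $W\in\mathcal V_n$ and $\varphi(W)\ge\varphi(V)$.*

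Proof. In the first case, splitting the edges at $a$ and $b$ gives at most $n+1$ cells, so Lemma 4.1 applies. Either $[a,b]$ is a single cell and $W=V$, or at least two cells are merged. In both situations $W\in\mathcal V_n$.

In the second case we use Lemma 4.1 up to three times. First average over the union $[a',b']$ of the edges contained in $[a,b]$, which leaves at most $n$ cells. Next, if $a<a'$, split the neighboring cell at $a$ and average over $[a,b']$. This uses at most $n+1$ cells and leaves at most $n$. Finally do the same at $b$. □

**Proposition 4.1** *If $V,W\in\mathcal V_n$ and $W\succeq V$, then $\varphi(W)\ge\varphi(V)$.*

Proof. We may take both variables to be non-decreasing. Choose $c$ with $\mathbb E\min\{W,c\}=\mathbb E(V)$. The Lorenz curve of $\min\{W,c\}$ agrees with $G_W$ on an initial interval, is affine afterwards, and ends at $G_V(1)$. As $G_V$ is convex, $\min\{W,c\}\succeq V$. By monotonicity we may therefore assume $G_W(1)=G_V(1)$.

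Call an edge of $W$ *reached* if $G_V=G_W$ on it. If all edges are reached, then $V=W$. Otherwise we construct a non-decreasing $V'\in\mathcal V_n$ with $G_V\le G_{V'}\le G_W$ and $\varphi(V')\ge\varphi(V)$, for which one more edge is reached. At most $n$ such steps complete the proof.

We claim that if $V$ has exactly $n$ edges, then some unreached edge of $W$ contains an edge of $V$. Fix an unreached edge $I_0$, and let $k$ be the number of reached edges. Consider a vertex of $V$ that lies in no unreached edge. It cannot be interior to a reached edge, because $G_V$ is affine there. It is therefore a vertex of $W$, and the adjacent edge on the side facing $I_0$ is reached. Distinct vertices give distinct edges in this way, so there are at most $k$ such vertices. Hence at least $n+1-k$ vertices of $V$ lie in the unreached edges, of which there are at most $n-k$. One of these edges contains two vertices of $V$, which proves the claim.

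Let $I$ be an unreached edge, chosen as in the claim if $V$ has $n$ edges. Let $\ell$ be the affine function that agrees with $G_W$ on $I$, so that $\ell\le G_W$. The set $\{\ell\ge G_V\}$ is an interval $[a,b]\supset I$. We have $\ell=G_V$ at $a$ and $b$; this remains true if $a=0$ or $b=1$, because $G_V=G_W$ at $0$ and $1$. Averaging $V$ over $[a,b]$ thus gives a non-decreasing variable $V'$ with $G_{V'}=\max\{G_V,\ell\}$. By Lemma 4.2 it has the required properties. □

We can now prove our main result.

**Theorem 4.1** *Let $n\ge1$. Every coherent mapping on $\mathfrak F_{n+1}$ has a Kusuoka representation (1) on $\mathfrak F_n$.*

Proof. Suppose that (3) fails for some $V_0,\dots,V_m\in\mathcal V_n$. We may assume that each $V_i$ is non-decreasing and, after a translation, that $\varphi(V_i)=0$. Then there are $\eta>0$ and $\lambda_i\ge0$ with

$$G_{V_0}(\alpha)\ge\eta\alpha+\sum_{i=1}^m\lambda_iG_{V_i}(\alpha)\quad\text{for all }\alpha\in[0,1]. \tag{4}$$

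Let $\bar V_i\in\mathcal V_n$ be obtained by averaging $V_i$ over each edge of $V_0$. Its Lorenz curve linearly interpolates $G_{V_i}$ at the vertices of $V_0$, so $\bar V_i\succeq V_i$. Set $Z=\eta+\sum_{i=1}^m\lambda_i\bar V_i$. By (4), $G_{V_0}\ge G_Z$ holds at the vertices of $V_0$. Both curves are affine between these vertices, so $V_0\succeq Z$. We obtain the contradiction

$$0=\varphi(V_0)\ge\varphi(Z)\ge\eta+\sum_{i=1}^m\lambda_i\varphi(\bar V_i)\ge\eta.$$

The first and last inequalities follow from Proposition 4.1. The middle one follows from coherence, since all partial sums are constant on the edges of $V_0$ and so belong to $\mathcal V_n$. □

The next result strengthens Corollary 5.1 of Noyan and Rudolf (2015), which requires a single coherent extension to all of $\bigcup_m\mathfrak F_m$.

**Corollary 4.1** *Let $\rho$ be a law invariant coherent risk measure on $\mathcal L^\infty(\Omega,\mathcal A,\Pi)$.*

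*(i) If $|\Omega|=n$, then $\rho$ has a representation (1) if and only if it extends to a coherent mapping on $\mathfrak F_{n+1}$.*

*(ii) On an arbitrary space, $\rho$ has a representation (1) if and only if, for every $n$, some coherent mapping on $\mathfrak F_{n+1}$ agrees with $\rho$ on the variables with at most $n$ values. The mappings for different $n$ need not be compatible.*

Proof. A representation (1) provides the required mappings. The converse in (i) is Theorem 4.1. In (ii), Theorem 4.1 gives (3) for any list of finitely valued variables on $\Omega$. Uniform approximation extends (3) to bounded variables, and Proposition 3.1 applies. □

**4.2 One extra point is necessary** We construct a mapping that slightly penalizes the probability of the best outcome near one chosen distribution. Sums with at most $n$ values cannot detect this penalty.

**Theorem 4.2** *For every $n\ge2$ there is a law invariant coherent risk measure on a space with $n$ elementary events that extends to a coherent mapping on $\mathfrak F_n$, but has no representation (1).*

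Proof. We use the following constants, which depend only on $n$:

$$\theta=\frac1{2n},\qquad\kappa=\frac\theta4,\qquad\delta=\frac{\theta^2}8,\qquad\epsilon=\frac{\delta\theta^2}{14}.$$

For $0<\eta<\theta$ let $p_\pm=\frac1n\pm\eta$. Let $Y$ take equally spaced values $y_1<\dots<y_n$ on consecutive intervals of lengths $\frac1n,\dots,\frac1n,p_-,p_+$, normalized so that $\mathbb E(Y)=0$ and $\mathbb E(Y^2)=1$. The lengths and the spacing are at least $\theta$, and $|Y|\le1/\theta$. Define

$$X=\begin{cases}Y&\text{on }[0,1-p_+],\\ y_{n-1}&\text{on }(1-p_+,1-p_-],\\ y_{n-1}+\frac{p_+}{p_-}(y_n-y_{n-1})&\text{on }(1-p_-,1].\end{cases}$$

Then $Y=\mathbb E(X\mid Y)$, so $Y\succeq X$. Also, $\|X-Y\|_1\to0$ as $\eta\to0$. Both distributions occur on the space with probabilities $\frac1n,\dots,\frac1n,p_-,p_+$. It therefore suffices to find a coherent mapping $\varphi$ on $\mathfrak F_n$ with $\varphi(Y)<\varphi(X)$.

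For $V\in\mathcal V_n$ let $\tau(V)$ be the probability of the largest value of $V$. For $Z\sim Y$ define

$$c_Z(V)=\mathbb E(VZ),\qquad d_Z(V)=\|V-\mathbb E(V)-c_Z(V)Z\|_1+c_Z(V)^-,$$

$$h_Z(V)=\max\{d_Z(V),\ \epsilon\tau(V)c_Z(V)\},$$

and set

$$D(V)=\sup_{Z\sim Y}\{c_Z(V)+\kappa h_Z(V)\},\qquad\varphi(V)=\mathbb E(V)-\kappa D(V).$$

Since $\mathcal S$ is atomless, $\varphi(V)$ depends only on $F_V$. Clearly $\varphi(0)=0$, and $\varphi$ is positive homogeneous and translation invariant.

To verify the remaining axioms, fix $Z$ and omit it from the notation. Let $N(V)=\|V-\mathbb E(V)\|_1$. The functional $d$ is sublinear on $\mathcal L^\infty(\mathcal S)$, and we have $|c|\le N/\theta$ and $d\le3N/\theta$.

Call $V\in\mathcal V_n$ *close* if $d(V)<\delta c(V)$. In that case $c(V)>0$, and $\hat V=(V-\mathbb E(V))/c(V)$ satisfies $\|\hat V-Z\|_1<\delta$. By Markov's inequality, $|\hat V-Z|<\theta/4$ outside a set of measure less than $\theta/2$. Since $\hat V$ has at most $n$ values, it has exactly one value within $\theta/4$ of each $y_i$, and no others. Moreover, $V$ is maximal on more than half of the set $\{Z=y_n\}$. We record three facts about $U,V\in\mathcal V_n$.

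(a) If both are close, they are simultaneously maximal with positive probability. Hence $\tau(U+V)\le\min\{\tau(U),\tau(V)\}$.

(b) If both are close, then $|\hat V-\hat U|\ge\theta/2$ wherever exactly one of them is maximal. Using $\|\hat U\|_1\le2$, we get

$$c(V)|\tau(V)-\tau(U)|\le\frac2\theta c(V)\|\hat V-\hat U\|_1\le\frac2\theta\big(N(V-U)+2|c(V-U)|\big)\le\frac6{\theta^2}N(V-U).$$

(c) If $U$ is not close, then $|c(U)|\le d(U)/\delta$. Hence $N(U)\le d(U)+|c(U)|\le2d(U)/\delta$.

Suppose that $h(V)>d(V)$. Then $V$ is close, as $\epsilon\le\delta$, and

$$h(V)\le h(U)+\frac{7\epsilon}{\theta^2}N(V-U)=h(U)+\frac\delta2N(V-U)\quad\text{for all }U\in\mathcal V_n. \tag{5}$$

For close $U$ this follows from (b) and $|c|\le N/\theta$. For other $U$ it follows from $h(V)\le\epsilon c(V)\le\epsilon c(U)+\epsilon N(V-U)/\theta$ and $\epsilon c(U)\le d(U)$.

Now let $V=V_1+V_2$, with all three variables in $\mathcal V_n$. We show that $h(V)\le h(V_1)+h(V_2)$. If $h(V)=d(V)$, this follows from the sublinearity of $d$. Otherwise, if $V_1$ and $V_2$ are both close, it follows from (a). If, say, $V_2$ is not close, then (5) and (c) give $h(V)\le h(V_1)+d(V_2)$. Taking suprema over $Z$ shows that $\varphi$ is superadditive.

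By (5) and the bounds on $c$ and $d$, both $c+\kappa h$ and $c+\kappa d$ are $(2/\theta)$-Lipschitz with respect to $N$. As $N\le2\|\cdot\|_1$, they are $(1/\kappa)$-Lipschitz in the $\mathcal L^1$-norm, and so is $D$. Thus $U\le V$ implies $\varphi(V)-\varphi(U)\ge\mathbb E(V-U)-\|V-U\|_1=0$. This proves that $\varphi$ is coherent.

It remains to compare $X$ and $Y$. The choice $Z=Y$ gives $D(Y)\ge1+\kappa\epsilon p_+$. For any $Z\sim Y$, let $r=c_Z(Y)\in[-1,1]$. We have $\|Y-Z\|_1\le\mathbb E(Y-Z)^2/\theta=2(1-r)/\theta$, and hence

$$d_Z(Y)\le\|Y-Z\|_1+(1-r)+r^-\le(1-r)/\kappa.$$

Thus $c_Z(Y)+\kappa d_Z(Y)\le1$. If $\eta$ is small enough, it follows that for all $Z$,

$$c_Z(X)+\kappa d_Z(X)\le1+\|X-Y\|_1/\kappa\le1+\kappa\epsilon p_-.$$

In addition $\tau(X)=p_-$, and the Hardy–Littlewood rearrangement inequality gives $c_Z(X)\le\mathbb E(XY)=1$. Therefore $D(X)\le1+\kappa\epsilon p_-<D(Y)$. Since $X$ and $Y$ have the same mean, $\varphi(Y)<\varphi(X)$. □

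**5. Comonotone additive risk measures in general probability spaces** We now determine the spaces on which representations (2) require no extension hypothesis. Given $(\Omega,\mathcal A,\Pi)$, let $\mathcal K=\{\Pi(A):A\in\mathcal A\}$. Call $g:\mathcal K\to[0,1]$ *admissible* if $g(0)=0$, $g(1)=1$, and

$$g(\Pi(A\cup B))+g(\Pi(A\cap B))\ge g(\Pi(A))+g(\Pi(B))\quad\text{for all }A,B\in\mathcal A. \tag{6}$$

For such $g$, the set function $g\circ\Pi$ is monotone under inclusion. We use the following standard facts.

- The formula $\rho(\mathbf 1_A)=g(\Pi(A))$ defines a bijection between law invariant, coherent and comonotone additive risk measures on $\mathcal L^\infty$ and admissible functions. Here $\rho$ is the Choquet integral with respect to $g\circ\Pi$ (Schmeidler, 1986). If $g$ is continuous, then $\rho$ has the Fatou property by dominated convergence.
- Such a $\rho$ has a representation (2) if and only if $g$ extends to a non-decreasing convex function on $[0,1]$. Indeed, $\mathrm{CVaR}_\alpha$ corresponds to $x\mapsto(x-1+\alpha)^+/\alpha$ for $\alpha>0$, and to $\mathbf 1_{\{1\}}$ for $\alpha=0$. The mixtures of these functions are exactly the non-decreasing convex functions with endpoint values $0$ and $1$.

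Let $p_1\ge p_2\ge\cdots$ be the probabilities of the atoms, and let $r_k=1-p_1-\dots-p_k$, with $r_0=1$. We call the space *finite* if finitely many atoms carry all the mass, and *infinite* otherwise.

**Theorem 5.1** *The following statements about a probability space are equivalent.*

*(i) Every law invariant, coherent and comonotone additive risk measure on $\mathcal L^\infty$ with the Fatou property has a representation (2).*

*(ii) One of the following holds:*

- *the space is infinite, and $p_k<r_k$ for every atom;*
- *the space is finite with $n\ge2$ atoms, $p_{n-1}=p_n$, every $p_k$ is an integer multiple of $p_n$, and $p_k<r_k$ for $k\le n-2$;*
- *the space consists of a single atom.*

*Unless the space is infinite and purely atomic, the Fatou property can be omitted from (i).*

For example, the probabilities $(\frac25,\frac15,\frac15,\frac15)$ satisfy (ii), while $(\frac12,\frac14,\frac14)$ do not. The geometric probabilities $p_k=(1-s)s^{k-1}$ satisfy (ii) exactly when $s>\frac12$. The proof occupies the next three subsections.

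**5.1 Finite spaces** The case of a single atom is trivial. Let $n\ge2$ and $u=p_n$.

Assume (ii). For $k\le n-2$ we have $p_k\le r_k-u=u+p_{k+1}+\dots+p_{n-2}$. By downward induction on $k$, the subset sums of $p_k,\dots,p_{n-2}$ include all multiples of $u$ up to their total (this is the criterion of Brown, 1961). Hence each $s\in\{0,u,\dots,1-2u\}$ is the probability of an event that avoids the last two atoms. Adding these atoms separately and applying (6) gives $g(s)+g(s+2u)\ge2g(s+u)$. The linear interpolant of $g$ is therefore convex. It is non-decreasing because $g\ge0=g(0)$.

Assume (i), and write $\mathcal K=\{t_0<\dots<t_m\}$. We claim that for each $0<i<m$ there are events with

$$\Pi(A\cap B)=t_{i-1},\qquad\Pi(A)=\Pi(B)=t_i,\qquad\Pi(A\cup B)=t_{i+1}. \tag{7}$$

Suppose not. Let $g$ be the function $x^2$ with its graph over $[t_{i-1},t_{i+1}]$ replaced by the chord. For non-nested events, equality in (6) would force $g$ to be affine on $[\Pi(A\cap B),\Pi(A\cup B)]$, which would imply (7). Thus these finitely many inequalities are strict, while for nested events (6) is an identity. A small increase of $g(t_i)$ now preserves admissibility and destroys convexity on $\mathcal K$, contradicting (i).

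By (7) the points $t_i$ are equally spaced, so $\mathcal K=\{0,u,2u,\dots,1\}$. The events $A\setminus B$ and $B\setminus A$ in (7) are atoms of probability $u$. Hence $p_{n-1}=p_n$. As atoms of equal probability are interchangeable, every multiple of $u$ in $[0,1-2u]$ is a subset sum of $p_1,\dots,p_{n-2}$. For $k\le n-2$ this applies to $r_k-u$, which exceeds $p_{k+1}+\dots+p_{n-2}$. The corresponding subset must contain an index at most $k$, so $p_k\le r_k-u$. This proves (ii).

**5.2 Infinite spaces** Suppose first that $p_k\ge r_k$ for some $k$. Let $t=p_k$ and $g(x)=x^2-2t(x-t)^+$. This function is continuous and increasing, since it equals $t^2+(x-t)^2$ for $x\ge t$. To verify (6), let $s=\Pi(A\cap B)$, $a=\Pi(A\setminus B)$ and $b=\Pi(B\setminus A)$. The difference between the two sides of (6) is $2ab-2tT$, where

$$T=(s+a+b-t)^++(s-t)^+-(s+a-t)^+-(s+b-t)^+\le\min\{a,b\}.$$

We have $T=0$ unless $s<t<s+a+b$. In that case $\Pi(A\cup B)>r_k$, so $A\cup B$ contains one of the first $k$ atoms. This atom is too heavy to lie in $A\cap B$. Hence $\max\{a,b\}\ge t$, and $ab\ge tT$.

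Thus $g/g(1)$ is admissible and continuous. Since the space is infinite, $t+\eta\in\mathcal K$ for some $0<\eta<t$. The slopes of $g$ over $[0,t]$ and $[t,t+\eta]$ are $t$ and $\eta$. So $g$ is not convex on $\mathcal K$, and (i) fails.

From now on assume that $p_k<r_k$ for every atom, and let $g$ be admissible. We use a greedy expansion that is classical in the study of subset sums (see Daróczy et al., 1986). For $x\in(0,1)$ let $x_0=x$. If $x_{k-1}>p_k$, *select* the index $k$ and set $x_k=x_{k-1}-p_k$. Otherwise set $x_k=x_{k-1}$. Let $S(x)$ be the set of selected indices, let $S_k(x)=S(x)\cap\{1,\dots,k\}$, and write $p(S)=\sum_{i\in S}p_i$. By induction,

$$x=p(S_k(x))+x_k,\qquad0<x_k<r_k. \tag{8}$$

Suppose that the space has an atomless part of mass $c>0$. Let $s$ be the probability of a union of atoms. Adding subsets of the atomless part shows that $g$ is non-decreasing on $[s,s+c]$ and, by (6), midpoint convex there. It is therefore convex on this interval. In particular, $g$ is convex on $[0,c]$ and on $[1-c,1]$.

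Choose $k$ with $r_k<2c$. For $x\in(0,1)$, (8) gives either $0<x_k<c$ or $r_k-c<x_k<r_k$. Since $r_k-c$ is the total mass of the atoms after the $k$th, in both cases $x$ is interior to one of the intervals $[s,s+c]$. Thus $g$ is locally convex on $[0,1]$, hence convex and non-decreasing. This proves (i) without the Fatou property.

**5.3 Purely atomic infinite spaces** The remaining case is the following proposition. It is an inequality counterpart of the theorem of Daróczy et al. (1990) that completely additive functions of an interval-filling sequence are linear.

**Proposition 5.1** *Let $\Omega=\mathbb N$, with probabilities $p_1\ge p_2\ge\cdots$ satisfying $0<p_k<r_k$ for all $k$. Then $\mathcal K=[0,1]$, and every admissible function whose risk measure has the Fatou property is non-decreasing and convex.*

Proof. As $r_k\to0$, (8) shows that $p(S(x))=x$, and that both $S(x)$ and its complement are infinite. In particular $\mathcal K=[0,1]$. Applying the same procedure to the indices after $k$, every number in $[0,r_k)$ equals $p(T)$ for a set $T\subset\{k+1,k+2,\dots\}$ that omits infinitely many indices. We will repeatedly use an elementary principle.

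(P) *Let $F$ be upper semicontinuous on an interval. If every point $x$ other than the right endpoint satisfies $F(x+h)\ge F(x)$ for arbitrarily small $h>0$, then $F$ is non-decreasing.*

Indeed, for $y<z$ the largest $x\in[y,z]$ with $F(x)\ge F(y)$ must be $z$.

*Step 1: Monotonicity and continuity.* Every sequence of indicator functions on $\mathbb N$ has a pointwise convergent subsequence. The Fatou property therefore makes $g$ upper semicontinuous. We have $g\ge g(0)$, and $g(x+p_j)\ge g(x)$ for $j\notin S(x)$. By (P), $g$ is non-decreasing, and hence also right-continuous.

For $x\in(0,1)$, $j\notin S(x)$ and $i\in S(x)$, inequality (6) gives

$$g(x+p_j)-g(x+p_j-p_i)\ge g(x)-g(x-p_i).$$

Letting $i\to\infty$, a jump at $x$ would produce a jump at least as large at each of the infinitely many points $x+p_j$. Thus $g$ is continuous on $[0,1)$.

Replace $g(1)$ by $g(1-)$. Inequality (6) is preserved, as we see by applying it to $A\setminus\{i\}$ and $B\setminus\{i\}$ and letting $i\to\infty$. It suffices to prove that this continuous function is convex.

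*Step 2: Translating intervals.* For an interval $J=[y,z]$ let $s(J)=(g(z)-g(y))/(z-y)$ be its *slope*. For $S\subset\{1,\dots,k\}$, call $I_k(S)=[p(S),p(S)+r_k]$ a *cylinder*. We claim that

$$s(J+p_j)\ge s(J)\quad\text{if }J\subset I_k(S)\text{ and }j\in\{1,\dots,k\}\setminus S. \tag{9}$$

Let $F(x)=g(x+p_j)-g(x)$. Every $x\in I_k(S)$ other than the right endpoint equals $p(S\cup T)$ with $T$ as above. By (6), $F(x+p_i)\ge F(x)$ for all $i>k$ outside $T$. So $F$ is non-decreasing on $I_k(S)$ by (P), which is (9).

*Step 3: The ends of a cylinder.* Let $I=I_k(S)=[a,b]$, let $\gamma$ be a lower bound for the slopes of its subintervals, and put $\sigma=s-\gamma$. We claim that

$$\sigma([a,a+u])\le4\sigma(I),\qquad\sigma(I)\le4\sigma([b-u,b])\qquad\text{for }0<u\le r_k. \tag{10}$$

For $l\ge k$, the cylinders $I_l(S\cup T)$ with $T\subset\{k+1,\dots,l\}$ cover $I$, because $p_i<r_i$ for all $i$. By (9), the smallest slope among them belongs to $[a,a+r_l]$ and the largest to $[b-r_l,b]$. A minimal subcover $J_1,\dots,J_N$ covers each point at most twice. Since $g(x)-\gamma x$ is non-decreasing on $I$,

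$$r_k\le Nr_l\le2r_k,\qquad r_k\sigma(I)\le r_l\sum_{i=1}^N\sigma(J_i)\le2r_k\sigma(I).$$

Hence $\sigma([a,a+r_l])\le2\sigma(I)$ and $\sigma(I)\le2\sigma([b-r_l,b])$ for every $l\ge k$.

Now choose $l$ with $r_{l+1}<u\le r_l$. As $r_l=p_{l+1}+r_{l+1}<2r_{l+1}$, we have $\sigma([a,a+u])\le2\sigma([a,a+r_l])$ and $\sigma([b-r_{l+1},b])\le2\sigma([b-u,b])$. This proves (10).

*Step 4: An interval with nearly constant slopes.* Fix $0<y<z<1$ and $\epsilon>0$. Let $\gamma$ be the infimum of the slopes in $(y,z)$, and put $\sigma=s-\gamma$ and $\lambda=129\epsilon$. We claim that $(y,z)$ contains an open interval whose subintervals all satisfy $\sigma\le\lambda$.

The function $f(x)=g(x)-\gamma x$ is non-decreasing on $(y,z)$, so its increments dominate the integrals of its derivative. By the definition of $\gamma$, there is $t\in(y,z)$ with $f'(t)<\epsilon$. Choose $k_0\notin S(t)$ so large that $H=[t-2r_{k_0},t+2r_{k_0}]$ lies in $(y,z)$ and

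$$|f(x)-f(t)|\le\epsilon|x-t|\quad\text{for all }x\in H. \tag{11}$$

Let $t_{k_0}\in(0,p_{k_0}]$ be the remainder of $t$ in (8). We show that the interval $(t-t_{k_0},t)$ has the claimed property. By the selection rule, every $x$ in this interval satisfies $S_{k_0}(x)=S_{k_0}(t)$.

Suppose that $\sigma([v,w])>\lambda$ for one of its subintervals. Let $\bar x$ maximize $f(x)-\lambda x$ on $[v,w]$, and let $\ell=\bar x-v>0$. Call a point $x$ *steep* if $\sigma([x-u,x])\ge\lambda$ for all $0<u\le\ell$. The steep points of $[\bar x,t]$ form a closed set, which contains $\bar x$ but, by (11), not $t$. Let $x$ be its largest element.

Let $j$ be the smallest index outside $S(x)$ with $p_j\le t-x$. Since $t-x<p_{k_0}$, we have $j>k_0$. Let $k$ be the largest index below $j$ that is outside $S(x)$. Then $k\ge k_0$ and $t-x<p_k<r_k$. Consider the cylinders

$$I=I_{j-1}(S_{j-1}(x))=[a,b],\qquad I'=I_k(S_k(x)\cup\{k\})=[a',b'].$$

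All indices strictly between $k$ and $j$ are selected, so $b=p(S_k(x))+r_k$. Also $a'=p(S_k(x))+p_k$, and $x_k\le p_k$ because $k$ is not selected. It follows that

$$x-r_k<a<x\le a'<b<b'<x+2r_k.$$

All these points lie in $H$. As $t\in[x,x+2r_k]$, (11) gives $r_k\sigma(I')\le f(x+2r_k)-f(x)\le2\epsilon r_k$.

We have $x-a=x_j$. If $x_j\ge\ell$, then $[x-\ell,x]\subset I_j(S_j(x))$, and (9) shows that $x+p_j\le t$ is steep. This contradicts the choice of $x$. Hence $x-a<\ell$, and the steepness of $x$ gives $\sigma([a,x])\ge\lambda$. The interval $[a',b]$ is both a final segment of $I$ and an initial segment of $I'$. Three applications of (10) now yield

$$129\epsilon\le\sigma([a,x])\le4\sigma(I)\le16\sigma([a',b])\le64\sigma(I')\le128\epsilon.$$

This contradiction proves the claim.

*Step 5: Convexity.* For $x\in(0,1)$, take the infimum and the supremum of the slopes of the intervals in $(x-\eta,x+\eta)$, and let $m(x)$ and $M(x)$ be their limits as $\eta\downarrow0$. Both $M$ and $-m$ are upper semicontinuous, with possibly infinite values.

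By (8), $x$ is interior to $I_j(S_j(x))$ for every $j$. Hence (9) gives $M(x+p_j)\ge M(x)$ for $j\notin S(x)$, and $m(x-p_j)\le m(x)$ for $j\in S(x)$. By (P) and its mirror image, $M$ and $m$ are non-decreasing. For a point $x$ in the interval provided by Step 4 we obtain

$$M(y)\le M(x)\le\gamma+129\epsilon\le m(x)+129\epsilon\le m(z)+129\epsilon.$$

Thus $M(y)\le m(z)$ whenever $y<z$.

By repeated bisection, each closed interval $J\subset(0,1)$ contains a point where $M\ge s(J)$ and a point where $m\le s(J)$. Therefore $s(J)\le s(J')$ whenever $J$ lies strictly to the left of $J'$. Since $g$ is continuous, it is convex. □

This completes the proof of Theorem 5.1.

**6. Conclusion and future research** On a space with $n$ elementary events, a Kusuoka representation exists exactly when the risk measure extends coherently to distributions with $n+1$ support points, and no smaller number works for all such spaces. For comonotone additive risk measures with the Fatou property, the probabilities of the atoms determine explicitly whether spectral representations are automatic.

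The Fatou property was used only in Step 1 of Proposition 5.1. We do not know whether it can be omitted there. It would also be useful to know whether, for a given finite space, finitely many auxiliary probability spaces can replace the whole family $\mathfrak F_{n+1}$ in Corollary 4.1.
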